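# Near-Optimal Long-Run Play Can Be Uncomputable in Noisy Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

With optimal value functions, depth-limited solving is sound in every finite two-player zero-sum extensive-form game. We show that no solver, and no other algorithm, is sound in general if it is not told how long the game lasts. For every $\eta>0$ we construct a zero-sum game with finitely many states, actions and observations, unobserved rewards in $[-1,1]$, and strictly positive transition and observation probabilities. Its value is 0, and player 1 can secure this in every round. Yet every computable strategy of player 1, randomized or not, is held by some computable opponent to expected reward at most $-1+\eta$ in all but finitely many rounds. We also determine what algorithms lack. An oracle computes near-optimal long-run strategies in all finite games with rational data and a uniform value if and only if it computes a consistent completion of Peano arithmetic.

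## 1 Introduction

Depth-limited solving replaces the distant part of a game by a value function. It underlies expert-level poker agents [Moravčík et al., 2017; Brown et al., 2018]. Kovařík and Lisý [2019] defined optimal value functions for all two-player zero-sum extensive-form games and proved that they make the method sound. They showed that the valid outputs form a convex set, which supports learning them. They also showed that a value can depend on the whole *range*, that is, on the reach probabilities throughout the public state. In poker the amount of hidden information is fixed, but in general it accumulates. Can one solver, with one trained value function, keep playing well however long the game goes on?

For a single player, a good program always exists. Every POMDP has near-optimal finite-memory strategies for the long-run average reward [Chatterjee et al., 2022], even though no algorithm approximates the values of all POMDPs [Madani et al., 2003]. For two players, one expects noise to help. If actions and observations are public and all transition probabilities are positive, the long-run value exists, does not depend on the initial belief, and can be approximated [Chatterjee et al., 2026].

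We show that with private information a good program need not exist. This holds even when all probabilities are positive and the next state depends only on the current actions. In our game, player 1 holds a secret sign and player 2 guesses it in every round. Three mechanisms work together.

- To keep the sign hidden, player 1 must keep displaying a bit sequence that no algorithm can produce.
- If he revises a bit that he displayed earlier, player 2 traces the revision to a round that reveals the sign.
- Once player 2 knows the sign, he can follow it forever, despite the noise and whatever player 1 does.

Section 3 states the results, Section 4 builds the game, and Section 5 constructs the opponent. The longer proofs are in the appendix.

## 2 Background

### 2.1 Games of unbounded length

A **game** $G$ has finite sets of states, actions and observations, and a known initial state. In each round the players choose actions simultaneously. Player 2 pays player 1 a reward in $[-1,1]$ that depends on the state and the actions. The next state and two private observations are then drawn from a distribution that also depends on the state and the actions. All data are rational. Each player remembers his own actions and observations and sees nothing else, not even the rewards.

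We call $G$ **noisy** if every next state and pair of observations has positive probability after every state and pair of actions.

Stopping after $N$ rounds gives a finite extensive-form game $G_N$. A strategy of player 1 **guarantees** $v$ if, for all large $N$ and against all opponents, his expected average reward over $N$ rounds is at least $v$. The definition for player 2 is symmetric. The game has **uniform value** $v$ if for every $\varepsilon>0$ the players can guarantee $v-\varepsilon$ and $v+\varepsilon$, respectively. Strategies that do so are **$\varepsilon$-optimal**.

### 2.2 Computable strategies

A strategy is **$X$-computable** if its reach probabilities can be computed to any precision with oracle $X$, and **computable** if no oracle is needed. Every randomized program that almost surely produces a move in each round defines a computable strategy.

Let $\varphi_0,\varphi_1,\dots$ enumerate the partial computable functions. A subset of $\{0,1\}^{\mathbb N}$ is *effectively closed* if it is defined by excluding a computably enumerable set of prefixes. An oracle has **PA degree** if it computes a member of every nonempty effectively closed set. Equivalently, it computes a consistent completion of Peano arithmetic. We use one known fact.

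**Fact 1** [Jockusch, 1989]. If $X$ computes a bounded function $f:\mathbb N\to\mathbb N$ with $f(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined, then $X$ has PA degree.

No such $f$ is computable, since $f=\varphi_e$ would give $f(e)=\varphi_e(e)$.

## 3 Depth-limited solving without a known horizon

**Theorem 2** (Every algorithm loses). For every $\eta>0$ there is a noisy game $G$ with the following properties.

(a) Each player has a strategy under which the expected reward of every round is 0, whatever the opponent does. Hence every $G_N$ has value 0, and $G$ has uniform value 0.

(b) Let $\sigma_1$ be a strategy of player 1 that is computable, or $X$-computable for some $X$ not of PA degree. Then player 2 has a computable strategy against which the expected reward of $\sigma_1$ is at most $-1+\eta$ in all but finitely many rounds.

**Corollary 3** (No sound horizon-free solver). Let player 1 use a depth-limited solver that is implemented by an algorithm and is not told $N$. Whatever its look-ahead depths, value function and running time, its exploitability in $G_N$, measured in total reward, is at least $(1-\eta)N-O(1)$.

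The restriction on $N$ is necessary, because each $G_N$ can be solved by linear programming. The next result shows that Theorem 2(b) covers exactly the right oracles.

**Theorem 4** (The exact difficulty of near-optimal play). An oracle $X$ has PA degree if and only if, in every game with a uniform value and for every $\varepsilon>0$, both players have $X$-computable $\varepsilon$-optimal strategies. The same holds if only noisy games are considered.

**Proof.** If $X$ is not of PA degree, apply Theorem 2 with $\eta=1/4$ and $\varepsilon=1/2$.

Conversely, let a game have uniform value $v$, and take a rational $v'\in(v-\varepsilon,v)$. For some $N_0$, some behavioral strategy of player 1 earns at least $v'N$ in every $G_N$ with $N\ge N_0$. This condition is a computable list of non-strict rational polynomial inequalities, one for each $N$ and each pure strategy of player 2. Behavioral strategies form a countable product of simplices, which is a computable image of $\{0,1\}^{\mathbb N}$. The preimage of the good strategies is nonempty and effectively closed, so an oracle of PA degree computes a member. Player 2 is symmetric. □

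## 4 The game

Fix a small rational $\eta$. We prove Theorem 2 with $O(\eta)$ in place of $\eta$, with an absolute implied constant.

The actions of player 1 are called **letters**. He has only one possible observation, so he learns nothing during play. We describe the parts of a letter first and the rules afterwards.

### 4.1 The sign and its shares

The letter of round $t$ contains a **sign** $s_t\in\{\pm1\}$. Put $\Delta_t=(s_t-s_{t-1})/2$. A **window** is an interval of rounds, and a **switch** in it is a pair of consecutive rounds with different signs. A window is **crisp** if at least 90% of its signs agree. We call that common value its sign.

For $t\ge1$, let $\nu(t)$ be the exponent of 2 in $t$, and let $\beta(t)=\nu(t)\bmod 2$. Join $t$ by an **edge** to $t+2^{20\nu(t)+j}$ for $j=1,\dots,20$. Both ends of an edge have the same $\nu$. So every round has 40 **ports**, indexed by $j$ and a direction, and each port serves at most one edge.

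The letter contains a bit $b_t$. For each port it also contains seven **shares** in $\{\pm1\}$ whose product is $s_t$.

A **phase** of a window $J$ is an integer $\omega$ with $\min J+\omega\ge1$. It predicts the bits $\beta(t+\omega)$, and it predicts the edges inside $J+\omega$, shifted back to $J$. Let $\mathrm{err}(J)$ be the minimum, over phases, of the sum of three counts:

- the switches in $J$;
- the rounds where $b_t$ differs from its prediction;
- the pairs (predicted edge, $i\le7$) whose $i$-th shares differ at the two ends.

**Lemma 5** (Properties of phases). Let $J$ have length $L$.

(i) Every phase makes the same predictions as one with $\min J+\omega\le4L$.

(ii) If $L\ge4$, phases that predict the same bits predict the same edges.

(iii) If $L$ is a large power of two and $\mathrm{err}(J)\le2L^{0.9}$, then $J$ is crisp.

### 4.2 Accusations and crawlers

Choose $d\ge2$ with $2^{1-d}\le\eta$. Let $\mathcal C$ be the set of $\alpha\in\{0,1\}^{\mathbb N}$ such that $\alpha(de),\dots,\alpha(de+d-1)$ spell $\varphi_e(e)$ in binary whenever $\varphi_e(e)$ is defined and less than $2^d$. This set is nonempty, and its members take both values infinitely often.

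The letter contains a second bit $h_t$. A word is **forbidden** if it occurs in no sequence $(\alpha(\nu(t)))_{t\ge1}$ with $\alpha\in\mathcal C$. The words of length $n$ in such a sequence are determined by $\alpha(0),\dots,\alpha(\lceil\log_2n\rceil)$. So the forbidden words are computably enumerable.

An **accusation** about a window of length $L\ge4$ is a statement of one of three kinds.

1. The bits $b$ begin with a specified word of length at most $L$. The word does not occur in $\beta$, but it does once its last bit is removed.
2. The bits $b$ are those predicted by a specified phase. For a specified predicted edge and index $i$, the two $i$-th shares have specified opposite values.
3. The bits $h$ begin with a specified word of length at most $\log_2L$, which is enumerated as forbidden within $\log_2L$ steps.

By Lemma 5(i), an accusation has a description of $O(\log L)$ bits whose validity can be checked in space $O(\log L)$.

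Let $J^+$ be $J$ together with the $L$ preceding rounds. Set $W(J)=1$ if $J^+$ contains a switch. Otherwise let $W(J)$ be the number of true accusations about $J$. Then $\mathrm{err}(J)>0$ implies $W(J)\ge1$.

Accusations are verified by a fixed deterministic Turing machine. It has two tapes, whose columns are indexed by rounds.

On the first tape, a **crawler** is a word over a finite alphabet $\Gamma$ on consecutive cells. Its first symbol, and no other, carries a left-end mark. Its last symbol, and no other, carries a right-end mark. Exactly one symbol carries the head and the control state. Each cell of the second tape is blank or holds a **pebble** $i\le7$.

Besides ordinary steps inside the word, the machine may:

- extend its right end onto a blank cell;
- erase its leftmost cell, vanishing if that was its only cell;
- read $b_t$ or $h_t$ under the head;
- read an $i$-th share under the head, which requires and removes a pebble $i$ there.

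Each step is a **rule** $A\to B$. It replaces the contents $A$ of two adjacent columns by $B$, under a *guard* that states what was read.

From its start state, the machine checks that its word is a padded description of an accusation. It then moves across the rounds to its right and reads exactly the data that the accusation specifies. It erases itself if they all agree, and jams otherwise.

Every extension is followed by a fixed routine: shift the word one cell to the right, erase the leftmost cell, and decrement a binary counter kept on a separate track, jamming at zero. Nothing else writes to the counter. So any crawler of length $k$, even one with meaningless contents, extends at most $2^k$ times.

The letter contains a vector $y_t$ with one entry in $\{\pm1\}$ for each symbol of $\Gamma$ and each pebble. For a configuration $x$ of the two tapes with $|x|<\infty$ nonblank cells, let $y^x$ be the product of the entries that these cells name. Put
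$$\rho=\frac1{20|\Gamma|},\qquad \chi_x=\rho^{-|x|}y^x .$$

### 4.3 Copies

A **slot** is a vector in $\mathbb F_2^{3+n}$ whose first three bits encode a **label**. Let $r$ be a large constant, fixed in Appendix A.5. Choose characters $u_i,v_{i,+1},v_{i,-1}:\mathbb F_2^{3+n}\to\{\pm1\}$, for $i\le M=18(n+3)$, such that:

- distinct slots differ under at least a third of the $u_i$;
- any $42r$ of these $3M$ characters are independent and uniform on a random slot with a fixed label.

For large $n$, random characters work. The first property fails with probability at most $2^{n+3}e^{-M/18}$, and the second with probability at most $(3M+1)^{42r}2^{-n}$.

A **list** consists of $r$ pairs $(i,a)$ with $a=\pm1$. Given a list and slots $x,\tilde x$, we define two outputs in round $t$, each with one entry per pair:
$$\mathrm{view}(x,\tilde x)=v_{i,a}(x)\,\mathbf 1[u_i(\tilde x)=a],\qquad \mathrm{check}(x,\tilde x)=s_t\,v_{i,a}(x)\,\mathbf 1[u_i(\tilde x)=-a].$$
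If a view and a check have the same list and the same arguments, no entry is nonzero in both. If only their second arguments differ, then for a random list some entry is likely to be nonzero in both, and the product is $s_t$.

The letter of round $t$ contains five slots.

**The calendar.** There are two new slots $p_{2t-1},p_{2t}$, and a slot $p'_t$ that is meant to be a copy of $p_t$. The label of $p'_t$ is the **type** of round $t$. In every letter it determines the labels of the two new slots:

| type | labels of $p_{2t-1},\,p_{2t}$ |
|---|---|
| one | one, two |
| two | triple, power |
| power | plain, power |
| triple | plain, triple |
| plain | plain, plain |

Round 1 is **proper** if its type is *one* and $p'_1=p_1$. If it is proper and all copies are correct, then round 2 has type *two*, the later powers of two have type *power*, the rounds $3\cdot2^j$ have type *triple*, and all other rounds are *plain*. We call these the **right** types.

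**The mirror.** There are a new slot $q_t$, whose label is $h_t$, and a slot $q'_t$. In a letter of type *plain* or *triple*, their labels are equal.

The **turning points** are the rounds $2^j$ and $3\cdot2^j$. For $t\ge3$ let $\pi(t)=2\tau-t$, where $\tau$ is the last turning point before $t$. The slot $q'_t$ is meant to be a copy of $q_{\pi(t)}$. The map $\pi$ is at most two-to-one, and $\nu(\pi(t))=\nu(t)$ unless $t$ is a power of two. Write $\bar q_t=q'_t$ if round $t$ has type *plain*, and $\bar q_t=q_t$ otherwise.

### 4.4 The rules

Player 2's action consists of a guess $g_t\in\{\pm1\}$ and a query on each of eight **channels**. Without noise, the answers in round $t$ are as follows.

**Channel 1.** The query is an index $i\le7$. The answer is $\Delta_t$, $b_t$, $h_t$ and the $i$-th shares of all ports.

**Channel 2.** The query is an index and a **probe**. The answer is as on channel 1, together with a random $\xi_t\in\{\pm1\}$ whose mean depends on the probe.

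- For the *idle* probe, the mean is 0.
- A *read* names contents $x$ for column $t$. The mean is $y^x$.
- A *test* names a rule $A\to B$ on columns $t-1,t$. The mean is $\frac12\rho^4s_t\mathbf 1[\text{guard}](\chi_A-\chi_B)$. A test may instead name contents $A$ that include the start state, and then the mean is $\frac12\rho^4s_t\chi_A$. If the previous probe was not idle, a test has mean 0.

By duplicating reads, we assume that there are at least $2/\eta$ probes.

**Channels 3–8.** The query consists of five lists. The answer is the type, the bit $h_t$, and
$$\mathrm{view}(p_{2t-2},p_{2t-1}),\quad \mathrm{view}(p_{2t-1},p_{2t}),\quad \mathrm{view}(q_t,q_{t-1}),\quad \mathrm{check}(p'_{t-1},p'_t),\quad \mathrm{check}(\bar q_{t-1},q'_t).$$

In round 1, channels 1 and 2 give a fixed answer. The other channels omit whatever refers to round 0, and they announce $s_1$ unless round 1 is proper.

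We now add noise, with a small rational parameter $\delta\le1/4$. Give each answer set a group structure. The state holds one **record** per channel. A record consists of a pair of actions, or the symbol "start", together with a *mask* in that group. Initially all records are (start, 0). Independently for each channel:

- the observation is the answer computed from the record and the current actions, plus the mask;
- the next record is (current actions, 0);
- each of these two is independently replaced by a uniformly random value with probability $\delta$.

The reward is $-g_t$ times the sign of the letter in record 1, or 0 for "start".

The game is noisy. A uniform record has a uniform mask. So from round 2 on, each observation is the true answer with probability $(1-\delta)^2$ and is uniform otherwise, independently across rounds and channels. The expected reward of round $t\ge2$ is
$$-(1-\delta)\,\mathbb E[g_ts_{t-1}].\tag{1}$$

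**Proposition 6** (The sign can be hidden). Player 1 has a strategy whose sign is constant, uniformly random, and independent of player 2's history, whatever player 2 does.

This proves Theorem 2(a), since player 2 can guess at random.

## 5 Exploiting a computable strategy

Player 1 observes nothing, so we may fix his sequence of letters. The results of Sections 5.1 and 5.2 hold for every such sequence, provided that $\delta$ is small enough.

Player 2 asks independent uniform queries on channels 1 and 2. On each other channel he draws an independent uniform list for every view. For the two checks in round $t$, he reuses that channel's lists for $\mathrm{view}(p_{t-1},p_t)$ and $\mathrm{view}(q_{\pi(t)+1},q_{\pi(t)})$, when these exist.

### 5.1 Following the sign

**Lemma 7** (True accusations leak the sign). Let $J$ be a window of large length $L$, with $J^+$ after round 1, and let $t\in J$. Channel 2 on $J^+$ gives an estimator $Y$ with $|Y|\le\exp(L^{0.56})$ and $|\mathbb EY-s_tW(J)|\le1/L$.

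This leak is weak, and the sign may change while evidence accumulates. The next result handles both problems. Put $K_\ell=\lceil\exp(2^{0.6\ell})\rceil$.

**Proposition 8** (Tracking). There is $\ell_0$ such that player 2 can do the following, using channels 1 and 2 up to round $T$.

(i) Let $\ell>\ell_0$, $L=2^\ell$ and $T\ge(K_\ell+4)L$. Suppose that $W\ge1$ for at least an $\eta$ fraction of the windows
$$\big(T-(j+1)L/2,\ T-(j-1)L/2\big],\qquad 1\le j<K_\ell.\tag{2}$$
Then he can name $s_T$ with error probability at most $\eta$.

(ii) Given any round $t\le T$ and its sign $s_t$, he can name $s_T$ with error probability at most $2\eta$.

### 5.2 Tracing a revised bit

Let $P_0=1$, let $P_1$ indicate that round 1 is proper, and let $P_t=\mathbf 1[p'_t=p_t]$ for $t\ge2$. Let $Q_t=\mathbf 1[q'_t=q_{\pi(t)}]$ for $t\ge3$. Round $t$ is **exposed** in either of two cases:

- $P_{t-1}=1$ and $P_t=0$;
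- $Q_t=0$, round $t-1$ has the right type, and either $t-1$ is a turning point or $Q_{t-1}=1$.

**Proposition 9** (Tracing).

(i) Given $t$, channel 8 tells whether $t$ is exposed, and if so gives $s_t$, with error probability at most $\eta$.

(ii) Given a round $t$ with $h_t\ne h_{2^{\nu(t)}}$, and given the latter bit, channels 4–7 yield an exposed round $t'\le t$, with error probability $O(\eta)$.

Both procedures use only rounds up to $t$.

### 5.3 Proof of Theorem 2(b)

*A wrong commitment.* Let $H_e$ be the number spelled by the bits $h_{2^k}$ for $de\le k<de+d$. Its law under $\sigma_1$ is $X$-computable, uniformly in $e$. So $X$ computes a function $f<2^d$ with $\Pr[H_e=f(e)]\le2^{1-d}\le\eta$. By Fact 1, $f(e)=\varphi_e(e)$ for some $e$.

Put $B=\{de,\dots,de+d-1\}$. All members of $\mathcal C$ agree on $B$. With probability at least $1-\eta$, some $k\in B$ is *wrong*, meaning that $h_{2^k}$ differs from their common value at $k$. Fix a letter sequence for which this happens.

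*Constants.* Choose $m$ so that every $\alpha\in\mathcal C$ takes both values on $[de+d,m)$. Let $w$ be a large multiple of $2^m$. Choose $L=2^\ell$, with $\ell>\ell_0$, so large that every forbidden word of length $w$ gives an accusation of the third kind. Put $T_1=(K_\ell+4)L$. These constants and $\varphi_e(e)$ are built into player 2's program.

*Looking for a revised bit.* After round $T_1$, player 2 picks a random one of the windows (2) for $T=T_1$. Let $J_0$ be its first $w$ rounds. From channel 3 he estimates the mean of $h$ on each nonzero residue class modulo $2^m$ in $J_0$. For large $w$, all estimates are within $\eta$ with probability at least $1-\eta$. He then chooses a round $t$.

- Suppose that two classes with the same $\nu=i$ have estimates at most $\eta$ and at least $1-\eta$. He reads $h_{2^i}$ on channel 3 and takes a random $t$ from the class that opposes it.
- Otherwise he reads the $d$ bits $h_{2^k}$, $k\in B$, on channel 3. He finds a wrong $k$ and takes any $t\in J_0$ with $\nu(t)=k$.

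Assume that the word $h$ on $J_0$ is not forbidden. We claim that $h_t\ne h_{2^{\nu(t)}}$, with the latter bit read correctly, except with probability $O(\eta)$. In the first case this is immediate.

For the second case, write $h_u=\alpha(\nu(u+\omega))$ on $J_0$, with $\alpha\in\mathcal C$. Choose $k_0,k_1\in[de+d,m)$ with $\alpha(k_0)=0$ and $\alpha(k_1)=1$. If $2^{de+d}$ did not divide $\omega$, the classes $2^{k_0}-\omega$ and $2^{k_1}-\omega$ would have the same $\nu$ and the constant values 0 and 1. Accurate estimates would then put us in the first case. So $2^{de+d}$ divides $\omega$, and $h_t=\alpha(k)\ne h_{2^k}$.

*Learning one sign.* Player 2 applies Proposition 9(ii) to $t$, and then Proposition 9(i) to the result. If this reports an exposed round and its sign, he keeps them. Otherwise he applies Proposition 8(i), and keeps $T_1$ and the sign that it returns. Whenever a step cannot be carried out, he makes an arbitrary choice.

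The report of Proposition 9(i) is false with probability at most $\eta$, however its input was found. If at least an $\eta$ fraction of the windows begin with a forbidden word of length $w$, then Proposition 8(i) applies. If not, the word on $J_0$ is allowed with probability at least $1-\eta$, and an exposed round is found except with probability $O(\eta)$. In both cases he keeps a round and its true sign with probability $1-O(\eta)$.

*Using it.* For each $T\ge T_1$, he takes $g_{T+1}$ from Proposition 8(ii). The kept round is chosen independently of channels 1 and 2, so a union bound gives $\Pr[g_{T+1}\ne s_T]=O(\eta)$. By (1), with $\delta\le\eta$, the expected reward is at most $-1+O(\eta)$. Every procedure used is a randomized algorithm that terminates almost surely. □

### 5.4 Relation to earlier work

Rabin [1957] gave a game with decidable rules and no computable winning strategy, using infinite action sets. Nachbar and Zame [1996] gave computable strategies with no computable exact best response in repeated games. Theorem 2 concerns a finite zero-sum game, allows randomization, and rules out even coarse approximation.

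Finite-state verifiers can check arbitrary computations [Condon and Lipton, 1989; Feige and Shamir, 1992], but they rely on a state that persists. Ours is overwritten in every round. Lasting memory under positive noise is known for cellular automata [Gács, 2001], whose multiscale analysis inspired Proposition 8.

Several other ingredients are borrowed:

- Repeating an uncomputable sequence at all scales comes from nonrecursive tilings [Myers, 1974].
- Spot-checked shares follow Kilian [1988]. Disclosing a secret upon inconsistency follows Chaum et al. [1988].
- Chains of reports that enforce one another appear in Gensbittel et al. [2022].
- Crawlers resemble history states [Kitaev et al., 2002]. Their positivity proof is the polymer induction of Gruber and Kunz [1971].
- We also use the polynomial approximation of AND [Nisan and Szegedy, 1994], Laplace noise [Dwork et al., 2006], and random thresholds [Impagliazzo et al., 2022].

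## 6 Conclusion

Optimal value functions make depth-limited solving sound for each fixed horizon. We showed that a single algorithm cannot always be sound for all horizons at once, even in a noisy game with one round of memory. The oracles that always suffice are exactly those of PA degree. Our game is large, its rewards are unobserved, and its probabilities satisfy exact identities. We do not know whether the result survives arbitrary small perturbations of these probabilities.

## A Appendix

Below, $C$ and $c$ are positive constants that may depend on $\eta$ but not on $\delta\le1/4$.

### A.1 Proof of Lemma 5

(i) Take $k$ with $L\le2^k<2L$. Then $J+\omega$ contains at most one multiple of $2^k$, and no edge inside $J+\omega$ touches it. Change $\omega$ by a multiple of $2^k$ so that this number becomes $2^k$ or $2^{k+1}$, whichever preserves its bit. If there is no such number, move $J+\omega$ into $[1,2^k)$. All other values of $\nu$ are unchanged.

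(ii) Suppose that $\nu(|\omega-\omega'|)=k$ and $2^{k+2}\le L$. Some $t\in J$ has $\nu(t+\omega)=k+1$. Then $\nu(t+\omega')=k$, so the predicted bits differ. Hence equal bits imply $\omega\equiv\omega'\pmod{2^{k+1}}$ whenever $2^{k+2}\le L$. An edge with $\nu=k$ fits in $J$ only if $2^{20k+1}<L$. Together with $L\ge4$, this gives $2^{k+2}\le L$.

(iii) Fix a phase attaining $f=\mathrm{err}(J)$. Let $D_j$ count the pairs $t,t+2^j\in J$ with different signs. Then $D_0\le f$.

For $20k<j\le20k+20$, move $t$ right to the nearest $t'$ with $\nu(t'+\omega)=k$, so that $t'-t<2^{k+1}$. At most $2^{k+1}$ values of $t$ have $t'+2^j\notin J$. For any other counted $t$, there is a switch in $[t,t']$, or a switch in $[t+2^j,t'+2^j]$, or the edge $(t',t'+2^j)$ joins different signs. In the last case one of its shares differs. Each error is charged at most $2^{k+2}$ times, so $D_j\le4L^{1/20}(f+1)$.

Identify $J$ with a hypercube by writing $t-\min J$ in binary. By the hypercube's edge-isoperimetric inequality, the minority sign occupies at most $\sum_{j<\log_2L}D_j=o(L)$ rounds. □

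### A.2 Proof of Proposition 6

Fix $\alpha\in\mathcal C$ and draw $s$ uniformly. Player 1 plays $s_t=s$, $b_t=\beta(t)$ and $h_t=\alpha(\nu(t))$. For each edge he draws seven uniform shares with product $s$ and uses them at both ends. Unused ports get independent shares of the same kind. By Lemma 5(ii), no accusation is true.

He draws the new slots independently and uniformly among those with the required labels, and he makes all copies correctly. The slots $q'_1,q'_2$ are fresh random slots. It remains to choose $y$.

*Legal configurations.* Call a crawler *successful* if, run alone with pebbles supplied as needed, it vanishes without reading shares twice in one column. Its *footprint* consists of its cells and the cells of the pebbles that it uses. A configuration on the positive columns is *legal* if it consists of successful crawlers with disjoint footprints, together with exactly their pebbles. The empty configuration is legal. Three facts hold.

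- **(L1)** If a rule with a true guard turns $x$ into $x'$, then both are legal or neither is. Indeed, the first tape of $x$ splits into crawlers exactly when that of $x'$ does. The rule replaces one crawler by its successor, or removes it at its last step. The successor has the same remaining run and needs the same pebbles, apart from one just removed.
- **(L2)** A configuration containing the start state is illegal, because no accusation is true.
- **(L3)** Legality of $x$ depends only on those shares whose round and index match a pebble of $x$. Indeed, $x$ is illegal as soon as one of its crawlers asks for any other share.

*The law of $y$.* For a finite set $\Lambda$ of cells, let $Z(\Lambda)=\sum_x\rho^{|x|}y^x$, summed over the legal $x$ inside $\Lambda$. A given cell $v$ lies in the footprints of at most $2^{k+1}|\Gamma|^k$ successful crawlers of length $k$. So the sum of $(2\rho)^{|F|}$ over these crawlers, of all lengths, with $F$ the footprint, is at most $\sum_{k\ge1}2\cdot5^{-k}<1$.

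We show by induction on $|\Lambda|$ that $Z(\Lambda)\ge Z(\Lambda\setminus v)/2>0$ for all $y$ and all $v\in\Lambda$. Splitting by the crawler whose footprint $F\subseteq\Lambda$ covers $v$ gives
$$Z(\Lambda)=Z(\Lambda\setminus v)+\sum\pm\rho^{|F|}Z(\Lambda\setminus F).$$
By induction, $0<Z(\Lambda\setminus F)\le2^{|F|-1}Z(\Lambda\setminus v)$, and the claim follows.

Let $\Lambda$ be the first $N$ columns. Then $Z(\Lambda)$ is a probability density for $(y_1,\dots,y_N)$ relative to the uniform law, and these densities are consistent in $N$. Player 1 draws $y$ from them. Distinct monomials $y^x$ are orthogonal, so given $s$ and the shares,
$$\mathbb E\chi_x=\mathbf 1[x\text{ is legal}].\tag{3}$$

*Hiding.* Player 1 does not react to queries, and the noise is independent of the letters. So it suffices to show that, for each fixed sequence of queries, the law of the noiseless answers does not depend on $s$. Given $s$, channels 1–2 are independent of channels 3–8, and we treat the two groups separately.

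Given $s$ and the shares, the law of the $\xi_t$ is determined by the expectations of products of their means. A test that follows an idle probe shares its two columns with no read and with no other such test. So a product containing it has expectation 0, by (3), (L1) and (L2). A product containing an idle probe or any other test is 0. By (3) and (L3), the expectation of a product of reads depends on at most one share index per round.

Hence the law of the answers on channels 1 and 2, given $s$ and the shares, depends on at most three share indices per round, and on nothing else. This makes at most six shares per edge, and any six of the seven are uniform whatever $s$ is.

On each of channels 3–8, a slot and its copies serve as arguments at most twice in views and five times in checks. So at most $42r$ characters of each slot are involved, and all the values involved are independent and uniform. Condition on the values of the $u_i$. A slot that is the first argument of a view always appears in that role, in views and checks alike, with the same second argument. Therefore each value $v_{i,a}(x)$ appears either only by itself or only multiplied by $s$. Flipping $s$ and all values of the second kind preserves the answers and the distribution. □

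### A.3 Proof of Lemma 7

Choose a set $R$ of at most $k$ rounds. For each $u\in R$, choose a channel-2 query and a function $\phi_u$ of the answer with $|\phi_u|\le1$. Require every test to be immediately preceded by an idle probe in $R$. We call the noiseless expectation $\mathbb E\prod_{u\in R}\phi_u$, as a function of the letters, an *observable of degree $k$*.

Let $\delta'=1-(1-\delta)^2\le1/2$, and let $\bar\phi_u$ be the uniform average of $\phi_u$. The observable has the unbiased estimator
$$\prod_{u\in R}\frac{\mathbf 1[\text{the chosen query was asked}]}{\Pr[\text{it is asked}]}\cdot\frac{\phi_u(\text{observation}_u)-\delta'\bar\phi_u}{1-\delta'},\tag{4}$$
which is bounded by $C^k$.

We first write $s_tW(J)$ as a sum of $L^{O(1)}$ terms. Each term will be the product of a coefficient of size $L^{O(1)}$, an observable of degree $O(\log L)$, and a conjunction of conditions on $(\Delta_u,b_u,h_u)$, at most one for each $u\in J^+$.

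For the switches, let $u$ range over $J^+$ without its first round. Then
$$s_t\mathbf 1[J^+\text{ has a switch}]=\sum_{u\le t}\Delta_u\mathbf 1[\text{no switch in }[u,t]]-\sum_{u>t}\Delta_u\mathbf 1[\text{no switch in }[\min J^+,u-1]].$$

Now fix an accusation. Let $x_0$ consist of its crawler, of length $O(\log L)$, placed in the start state just before $J$, together with the pebbles that it needs (at most two). If the accusation is true, the run $x_0,\dots,x_N$ ends in the empty configuration. This run is determined by the accusation alone. Its configurations are distinct, so $N=L^{O(1)}$. We have
$$s_t=s_t\chi_{x_0}-\sum_{j<N}s_t(\chi_{x_j}-\chi_{x_{j+1}}).$$
If $J^+$ has no switch and the accusation is true, each term is a coefficient of size $L^{O(1)}$ times an observable. The observable consists of one test, the idle probe before it, and reads on the other nonblank columns. Multiply the identity by the indicator of these two assumptions. The conditions on shares, of which there are at most two, join the observable. The remaining conditions form the conjunction.

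Next we approximate each conjunction. Let $V\in\{0,\dots,2L\}$ count its violated conditions. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D=\lceil L^{0.55}\rceil$. The polynomial
$$\mathsf T_D\big(1+(1-V)/L\big)\big/\mathsf T_D(1+1/L)$$
equals 1 at $V=0$. Elsewhere its absolute value is at most $2(1+L^{-1/2})^{-D}\le2^{1-L^{0.05}}$. It expands into products of at most $D$ indicators, with coefficients of total absolute value at most $12^D$.

Substituting it changes the whole sum by at most $1/L$ for large $L$. Every answer includes $(\Delta_u,b_u,h_u)$, so the result is a combination of observables of degree $D+O(\log L)$. Estimating them by (4) gives $|Y|\le L^{O(1)}C^D\le\exp(L^{0.56})$. □

### A.4 Proof of Proposition 8

(i) Write $\ell^*$ for the given level. For $\ell_0\le\ell\le\ell^*$ and $j\ge1$, the *node* $(\ell,j)$ is the window in (2) with $L=2^\ell$. The node $(\ell,0)$ is $(T-L/2,T]$. For $j\ge1$, the two halves of $(\ell,j)$ are $(\ell-1,2j\pm1)$, and its middle half is $(\ell-1,2j)$.

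*Verdicts.* Nodes with $j=0$ or $\ell=\ell^*$ are declared *loud*. For any other node $J$, use channel 1, as in (4), to estimate the error count of each of the at most $4L$ phases from Lemma 5(i). Let $\hat f$ be the least estimate. Declare $J$ loud if $\hat f$ plus an independent Laplace variable of scale $L^{1/4}$ exceeds $L^{0.9}$. Declare it *quiet* otherwise.

Such a verdict is *wrong* if $J$ is quiet with $\mathrm{err}(J)>1.01L^{0.9}$, or loud with $\mathrm{err}(J)<0.99L^{0.9}$. The data of channel 1 are independent across rounds, and one round changes each estimate by at most $C$. By McDiarmid's inequality, a verdict is wrong with probability at most
$$8L\exp(-cL^{0.8})+\exp(-L^{0.65}/200).$$

We need this bound conditionally on all verdicts of higher levels. The window $J$ meets at most three nodes of each level $\ell'>\ell$. Changing all data on $J$ changes the probability of each of their verdicts by a factor of at most $\exp(CL2^{-\ell'/4})$. The product of these factors is at most $\exp(CL^{3/4})$. By Bayes' rule, the conditioning multiplies the first term above by at most this amount. It leaves the second term unchanged. So for large $L$ the conditional probability of a wrong verdict is at most $\exp(-L^{0.64})$.

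Correct verdicts have three consequences.

- A quiet node is crisp, by Lemma 5(iii).
- A loud node with $j\ge1$ and $\ell<\ell^*$ has $W\ge1$.
- A quiet node above level $\ell_0$ has a quiet half. Indeed, the errors of the halves sum to at most $\mathrm{err}(J)$, and $1.01/2<0.99\cdot2^{-0.9}$. We always take the more recent quiet half.

*The path.* Start with the sequence $(\ell^*,0),\dots,(\ell^*,K_{\ell^*}-1)$. For $\ell=\ell^*,\dots,\ell_0+1$, do the following.

1. If the path has at least $K_\ell$ loud nodes of level $\ell$, call $\ell$ *full* and delete everything after the $K_\ell$-th one.
2. Replace each maximal run $(\ell,j),\dots,(\ell,j')$ of loud nodes by consecutive nodes of level $\ell-1$. These start at the chosen quiet half of $(\ell,j-1)$, or at $(\ell-1,0)$ if $j=0$. They end at the chosen quiet half of $(\ell,j'+1)$, or at $(\ell-1,2j')$ if the run ends the path.

By induction, the following hold at the start of stage $\ell$. The path begins at $(\ell,0)$, and all its nodes of higher level are quiet. Consecutive nodes are either neighbors on one level, or a quiet node and a quiet half of it. So consecutive nodes overlap in at least half of each. The pieces inserted at one stage are in increasing order and can share only quiet endpoints, so the loud nodes are distinct.

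Stage $\ell$ consults at most $7K_\ell$ verdicts of level $\ell-1$, from a set determined by the higher levels. For large $\ell_0$, all consulted verdicts are therefore correct with probability at least $1-\eta/3$. Fix verdicts for which this holds. The final path is now fixed and independent of channel 2.

The final path has at most $7K_{\ell_0+1}$ nodes of level $\ell_0$. For small $\delta$, channel 2 is noiseless on all of them with probability at least $1-\eta/3$. Two consecutive crisp nodes have the same sign, namely the majority sign on their overlap.

*Case 1: some node of level $\ell_0$ on the path contains a switch.* Take the first one. The values $\Delta_t$ determine all signs in it. If it is $(\ell_0,0)$, this gives $s_T$. Otherwise all earlier nodes are crisp with sign $s_T$. Player 2 then outputs the majority sign on its overlap with the preceding node.

*Case 2: no such node exists.* Then every node of the final path is crisp with sign $s_T$. Let $\ell$ be the lowest full level, which exists because $\ell^*$ is full, and let $L=2^\ell$. The middle halves of its loud nodes with $j\ge1$ were put on the path. No lower level is full, so fewer than $K_{\ell-1}$ of these halves were later removed.

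Let $\mathcal J$ be the set of those loud nodes with $j\ge1$ whose middle half is on the final path. For large $\ell_0$, at least $\eta K_\ell/2$ members of $\mathcal J$ have $W\ge1$. For each member, average the estimator of Lemma 7 over $t$ in its middle half. Let $S$ be the sum of these averages. Then
$$s_T\,\mathbb ES\ge0.8\cdot\eta K_\ell/2-K_\ell/L\ge\eta K_\ell/4 .$$
Terms whose indices differ by more than 4 are independent, so $\operatorname{Var}S\le9K_\ell\exp(2L^{0.56})$. Player 2 outputs the sign of $S$. By Chebyshev's inequality, it is wrong with probability at most $\eta/3$ for large $\ell_0$.

(ii) Player 2 pretends that all rounds up to $t$, including as many earlier rounds as he needs, carried one fixed letter of sign $s_t$. He simulates their queries and observations himself. His real data from later rounds have the right law for this modified sequence, unless the real or the simulated probe of round $t$ is idle. That has probability at most $\eta$.

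Take $\ell>\ell_0$ with $2^\ell\ge T-t+4$. Every window in (2) then contains four consecutive equal bits $b$, which no phase predicts. So all these windows have $W\ge1$, and (i) applies. □

### A.5 Proof of Proposition 9

**Lemma 10** (Finding a descent). There is $\gamma\in(0,\eta/10]$ with the following property. Let $a_0=1,a_1,\dots,a_N=0$ be bits. For $1\le i\le N$, let $Y_i$ be a random bit with $\Pr[Y_i\ne a_i]\le\gamma$ that is independent of all but at most four of the others. Then, whatever $N$ is, an algorithm given the $Y_i$ finds $i$ with $a_{i-1}=1$ and $a_i=0$, with probability at least $1-\eta$.

**Proof.** Extend $a$ and $Y$ by ones on the left and zeros on the right. Draw independent thresholds $\theta_j$ uniformly from $[2^{-j/4},2^{-(j-1)/4}]$. Call a block of length $2^j$ *high* if the average of $\mathbb EY_i$ on it is at least $1/2-\theta_j$, and *low* if that average is at most $1/2+\theta_j$. Every block is high or low, or both.

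For large $j$, the block $(-2^j,0]$ is high and $(0,2^j]$ is low. Given an adjacent high–low pair, halve both blocks. The first has a high half and the second has a low half. So some adjacent pair among the four halves is high–low. Take the first such pair, and continue down to a constant level $j_0$ with $\theta_{j_0}<1/4$. Since $\gamma<1/4$, the final high block contains an index with $a_i=1$, and the final low block contains one with $a_i=0$.

The algorithm runs this search with $Y_i$ in place of $\mathbb EY_i$. In the ideal search, the four blocks of length $2^j$ are independent of $Y$ and of $\theta_j$. Their empirical averages have standard deviation $O(2^{-j/2})$. So some comparison at this level differs with probability $O(2^{-j/4})$. For large $j_0$, the two searches agree with probability at least $1-\eta/2$.

For small $\gamma$, we have $Y=a$ on the final ideal blocks with probability at least $1-\eta/2$. The algorithm outputs a descent of $Y$ there. □

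Choose $r$ with $(5/6)^r\le\gamma/2$, and require $\delta\le\gamma/8$.

Compare a check with the view whose list it reuses. If their second arguments are equal, no entry is nonzero in both. If they differ, each entry is nonzero in both with probability at least $1/6$. So each of channels 4–8 gives every $P_t$, $Q_t$, $h_t$ and type with error probability at most $\gamma$.

The reading of $P_t$ uses its own list and rounds $t$ and $\lceil t/2\rceil$, so it depends on at most four other such readings. The readings of $Q_t$ between two consecutive turning points are independent. So are the readings of $h_t$, and those of the types.

(i) Read $P_{t-1},P_t,Q_{t-1},Q_t$ and the type of round $t-1$, as far as they are defined. This decides whether $t$ is exposed. If $t=1$ is exposed, its sign is announced. In any other exposed round, the relevant check and its view have equal first arguments and different second arguments. The product of two nonzero entries in the same position is $s_t$.

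(ii) We apply Lemma 10 up to four times, each time on a fresh channel.

1. The orbit $t,\pi(t),\pi^2(t),\dots$ preserves $\nu$ until it reaches $2^{\nu(t)}$. Searching along it gives a round $t_1$, not a power of two, with $h_{t_1}\ne h_{\pi(t_1)}$. If $t_1$ has a wrong type, go to step 3. Otherwise $q'_{t_1}$ has label $h_{t_1}$, so $Q_{t_1}=0$.
2. Let $\tau$ be the last turning point before $t_1$. Search $1,Q_{\tau+1},\dots,Q_{t_1}$ for a descent at some round $t_2$. If round $t_2-1$ has the right type, then $t_2$ is exposed. Otherwise go to step 3.
3. We now have a round $t_3$ of wrong type. Search the rounds $1,\dots,\lceil t_3/4\rceil,\lceil t_3/2\rceil,t_3$, using the bits that indicate a right type. This gives a round $t_4$ of wrong type such that either $t_4=1$ or $\lceil t_4/2\rceil$ has the right type. In the second case, the label of $p_{t_4}$ is the right type of round $t_4$. In both cases $P_{t_4}=0$.
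4. Search $P_0,\dots,P_{t_4}$. A descent is an exposed round.

The types that decide the branches in steps 1 and 2 are read on the next unused channel. The total error probability is at most $4\eta+2\gamma$. □
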